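# SteerMark: Unbiased Multi-bit LLM Watermarking at the Capacity of Dense Vote Tallies, Without a Code

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-bit watermarks for large language models (LLMs) turn each token into pseudorandom votes, add up the votes, and decode an error-correcting code from the tallies. We find the capacity of this architecture when every token votes on every coordinate, and show that on unedited text the code is unnecessary.

We assume an ideal hash, an unbiased sampler without lookahead, and a host with boundedly many candidate tokens per step, whose Gaussian transport width averages $w$ over long windows. From $L$ tokens, no code of length $o(L^2)$ and no decoder of its tallies can reliably recover more than $(1+o(1))w^2L/2$ nats. Our scheme, `SteerMark`, attains this limit by reading each payload bit from its own weighted majority vote. Its sampler tracks the tallies and directs each token toward the bits most likely to fail.

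With equal weights, $O(r)$ tokens still suffice to recover $r$ bits exactly. On hosts with independent steps, samplers that ignore past votes need $\Omega(r\log r)$. We also prove exact recovery from $O(r\log r)$ tokens under idealized random edits, and bound the bit errors caused by an editor who knows the key. All results are asymptotic.

## 1 Introduction

A multi-bit watermark lets a key holder read an identifier from generated text. An unbiased watermark does so without changing the distribution of the text. Unbiasedness limits how much any one token can be made to say, so the detector must accumulate weak evidence. Majority votes on individual bits give high bit accuracy (Feng et al., 2025; Cui et al., 2026), but one wrong bit spoils the identifier. Recent designs therefore protect the payload with an error-correcting code (Qu et al., 2025; Park et al., 2026).

UniCoMark (Anonymous, 2027) argues that the sampler and the decoder should be designed together. It decodes a linear code from vote tallies and samples by optimal transport (OT) toward the codeword. Its error bound is $(2^r-1)\exp(-\Delta_{\min}L_{\rm eff}/2)$, where $\Delta_{\min}$ is the relative distance of the code and $L_{\rm eff}$ measures the accumulated evidence. By the Plotkin bound, this is informative only when $L_{\rm eff}\ge(4\ln2-o(1))r$. It also assumes independent vote errors and exact nearest-codeword decoding, which the implementation approximates.

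That leaves open what the best joint design achieves. We answer this for dense votes. The limit is $L_{\rm eff}=(2\ln2)r$, and it can be reached with no code. The reason is that the generator sees every vote that the detector will count. It can repair sampling errors as they accumulate, so the decoder never has to correct them.

**Table 1:** Exact recovery of $r$ bits from unedited text, up to factors $1+o(1)$. The assumptions are stated with each theorem.

| Sampler | Decoder | Result |
|---|---|---|
| Ignores past votes | Majority vote per bit | Needs $L=\Omega(r\log r)$ (Theorem 3) |
| UniCoMark | Exact nearest codeword | Bound requires $L_{\rm eff}\ge(4\ln2)r$ |
| `SteerMark` | Weighted vote per bit | $L_{\rm eff}=(2\ln2)r$ suffices (Theorem 1) |
| Any unbiased causal sampler | Any decoder of dense tallies | Needs $L_{\rm eff}\ge(2\ln2)r$ (Theorem 2) |

**Contributions.**

1. We determine the capacity of dense tally detection. The converse covers nonlinear codes, computationally unbounded decoders and adaptive samplers.
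2. We attain this capacity with a weighted majority vote per bit, exact unbiasedness and one model call per token. The analysis assumes no independence among vote errors.
3. We show that sampler memory is necessary for a majority vote to carry a linear payload, and give guarantees under random and key-aware edits.

## 2 Background

**Seeds and votes.** The key assigns to each $q$-gram an independent uniform vector in $\{\pm1\}^N$, called its *votes*. A position is *scored* if its preceding $q-1$ tokens have not occurred earlier as a context. Other positions are sampled normally and ignored by the detector.

We assume that the text has $L$ scored positions and number them $1,\dots,L$. At position $i$, the host supplies a distribution $P_i$, which may depend on earlier tokens and on the host's own randomness. The key supplies a fresh table $(v_i(t))_{t\in\mathcal V}$. We write $v_i$ for the votes of the emitted token.

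**Unbiased causal sampling.** A *rule* chooses a token from the current table, using private randomness if it wishes. It is *unbiased* if the token has law $P_i$ when averaged over the table. An *unbiased causal sampler* picks such a rule using the message, $P_i$ and the entire past. It does not inspect later tables. For each message, the whole response then has exactly the host's law, averaged over the key.

**Tally detectors.** A *tally detector* splits $1,\dots,L$ into a bounded number of predetermined intervals. It computes $\sum_i v_i$ on each interval and outputs an arbitrary function of these sums. This includes soft decoding of any code of length $N$.

**Width and spread.** For independent standard normal variables $(G_t)_t$, define

$$w(P)=\max \mathbb E\,G_T,\qquad g(P)=1-\sum_tP(t)^2,$$

where the maximum is over couplings of $T\sim P$ with $(G_t)_t$. We call these the *width* and *spread* of $P$.

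Put $\ell=\lceil L/\ln^2L\rceil$. A host has *width at least $w$* if, with probability tending to one, every run of at least $\ell$ scored positions has mean width at least $w-o(1)$. We define *width at most $w$* and *spread at least $g$* in the same way. Individual steps may be deterministic.

A host is *$K$-sparse* if every $P_i$ has at most $K$ tokens in its support, as under top-$K$ sampling. If its $P_i$ are i.i.d., Hoeffding's inequality gives both width conditions with $w=\mathbb E\,w(P_1)$.

Limits are taken as $r,L\to\infty$ with $K,w,g$ fixed. The host, the vocabulary and $q$ may depend on $L$. Norms are Euclidean unless marked, and $\Phi$ is the standard normal distribution function.

## 3 SteerMark

### 3.1 Overview

Take $N=r$ and a message $m\in\{\pm1\}^r$. Let $z_i(t)$ and $z_i$ be the coordinatewise products of $m$ with $v_i(t)$ and $v_i$. A positive coordinate is then a vote for the correct bit.

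Suppose that a signed tally stands at $x$ and that the remaining votes have total variance $s$. Without further intervention, it ends positive with probability about $\Phi(x/\sqrt s)$. The logarithm of the probability that all bits end correctly is therefore about

$$\sum_j\ln\Phi(x_j/\sqrt s).$$

`SteerMark` uses the gradient of a smoothed version of this quantity to weight the Hamming cost in OT. This *steering phase* brings almost all tallies to the correct side. A short *cleanup phase* repairs the rest.

### 3.2 Embedding and Extraction

The detector computes

$$\lambda=\sum_{i=1}^La_iv_i,\qquad \hat m_j=\operatorname{sign}(\lambda_j). \tag{1}$$

The weights $a_i$ depend on parameters $\varepsilon,\sigma>0$, an integer $D$, and a smooth nonincreasing, nonconstant penalty $\psi\ge0$. These are chosen in Appendix C. With $h=1/D$ and $G$ standard normal, set

$$V(t,x)=-\ln\mathbb E\,e^{-\psi(x+\sqrt{1-t}\,G)},\qquad f_d(x)=-h\,V_x((d-1)h,x).$$

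For independent standard normal variables $G_d$, define a reference chain and its costs by

$$X_0=0,\qquad X_d=X_{d-1}+f_d(X_{d-1})+\sqrt h\,G_d,\qquad c_d=\frac{\mathbb E f_d(X_{d-1})^2}{h}. \tag{2}$$

For $d=1,\dots,D$, segment $d$ has

$$n_d=\Big\lfloor(1-\varepsilon/2)L\,\frac{c_d}{c_1+\dots+c_D}\Big\rfloor$$

positions, each of weight $\sqrt{h/n_d}$. The remaining $n_*$ positions form the cleanup segment and have weight $\sigma/\sqrt{n_*}$. Thus $\|a\|^2=1+\sigma^2$, and (1) is a tally detector.

### 3.3 Unbiased Sampling

The sampler uses two rules, each with a priority vector $u\in[0,\infty)^r$.

**Transport rule.** Among unbiased rules, maximize $\mathbb E\langle u,z_i\rangle$. This is OT with a weighted Hamming cost. We use an optimizer that depends on the table only through the scores $\langle u,z_i(t)\rangle$. Conditioning any optimizer on the scores produces one. Write $\omega_i$ for the optimal value divided by $\|u\|$.

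**Duel rule.** Put $\alpha=u/(\sqrt2\|u\|)$, or $\alpha=0$ if $u=0$. Draw $T,T'$ independently from $P_i$. Output $T$ with probability

$$\tfrac12\big(1+\sin\langle\alpha,z_i(T)-z_i(T')\rangle\big),$$

and otherwise output $T'$.

**Steering phase.** At the start of segment $d$, let $x=\sum a_iz_i$ be the current signed tally, and set $u_j=f_d(x_j)$. Use the transport rule until the sum of the $\omega_i$ in this segment reaches the *budget* $\|u\|\sqrt{n_d/h}$. Sample normally for the rest of the segment.

**Cleanup phase.** Run the duel rule in stages of geometrically decreasing length. In each stage, the priority of a bit is the amount by which its tally falls short of a target level. Appendix B specifies the levels.

Steering priorities can be rounded up to multiples of $1/r$ without affecting the analysis. Each score then takes $O(r^2)$ values, so for fixed $K$ the transport rule is a linear program of size polynomial in $r$.

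## 4 Message Accuracy Analysis

### 4.1 Width and Label Flip Rate

With equal priorities on $k$ votes, Lemma 1 shows that the transport rule has a flip rate $p$ satisfying

$$\sqrt k\,(1-2p)=w(P)+O(k^{-1/2}).$$

UniCoMark's effective length without attacks, $k(1-2p)^2L$, therefore becomes $L_{\rm eff}=w^2L$ for dense votes.

### 4.2 Recovery Without Attacks

Let $J(\kappa)=-\ln\Phi(-\kappa)$, so that $J(0)=\ln2$.

**Theorem 1 (Recovery by weighted vote).** *Fix $K$, $w>0$, $\varepsilon\in(0,1)$ and $\kappa\ge0$. The parameters of `SteerMark` can be chosen so that the following holds. For every $K$-sparse host of width at least $w$, every*

$$r\le(1-\varepsilon)\frac{w^2L}{2J(\kappa)}$$

*and every message $m$,*

$$\Pr\big(m_j\lambda_j>\kappa\|a\|\text{ for all }j\big)\to1.$$

*In particular, message accuracy tends to one when $r\ln2\le(1-\varepsilon)w^2L/2$.*

**Theorem 2 (Converse for all codes).** *Consider a $K$-sparse host of width at most $w$, and let $N=o(L^2)$. For every unbiased causal sampler and every tally detector, a uniform $r$-bit message $M$ satisfies*

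$$\Pr(\hat M=M)\cdot r\ln2\le\frac{w^2L}{2}+o(L).$$

When both width conditions hold, the capacity of tally detection is therefore exactly $w^2/2$ nats per scored token.

The next result isolates the role of memory. Call a sampler *stateless* if its rule at position $i$ depends only on $m$, $i$ and $P_i$.

**Theorem 3 (Plain majority vote).**

*(a) There is an absolute constant $C$ with the following property. For every host of spread at least $g>0$, with no restriction on support, a sampler using only the duel rule achieves message accuracy tending to one under (1) with equal weights, whenever $L\ge Cr/g^2$.*

*(b) Suppose that the host is $K$-sparse with independent $P_i$, that $\max_i|a_i|=O(\|a\|/\sqrt L)$, and that $L=o(r\ln r)$. Then every stateless unbiased sampler has message accuracy tending to zero under (1).*

### 4.3 Recovery Under Textual Attacks

Our first attack model is a randomized form of UniCoMark's. Each scored position survives independently with probability $\rho$, and $B$ positions with fresh uniform votes are added. The order of positions may change. Write $A=\rho L$.

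**Theorem 4 (Edits).** *Consider a $K$-sparse host of width at least $w>0$.*

*(a) Fix $\varepsilon>0$, $\rho\in(0,1]$ and $B/L$, with $\rho<1$ or $B>0$. There is an unbiased causal sampler for which the equal-weight vote has message accuracy tending to one after the random attack, provided that*

$$\frac{w^2A^2}{A+B-A^2/L}\ge(2+\varepsilon)\,r\ln r. \tag{3}$$

*(b) Use Theorem 1 with $\kappa>0$ and the largest permitted $r$. For any $\gamma>0$, with probability tending to one, every sequence of at most $\gamma L/q$ token insertions, deletions and substitutions corrupts at most a fraction*

$$C'\big(\gamma+\gamma^2q\ln|\mathcal V|\big)$$

*of the bits. The editor may know the key, and $C'$ depends only on $K,w,\varepsilon,\kappa$.*

### 4.4 Effectiveness and Robustness from Theorems 1–4

If every $P_i$ is uniform on $K$ tokens, then $w$ is the expected maximum of $K$ standard normal variables. As $K$ grows, $w^2/2\sim\ln K$. Majority votes then recover asymptotically all of the host's entropy, which no unbiased watermark can exceed.

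For $K=2$, the capacity is $1/(2\pi)$ nats, or $0.2296$ bits, per token. Gilani et al. (2026) obtain $0.2787$ bits with unrestricted detectors when the two tokens are a random pair from a large vocabulary. Theorem 2 shows that this gap is caused by adding up the votes, and that no code of subquadratic length can close it.

Under attack, UniCoMark's effective length has denominator $A+B$. In (3), steering removes the part $A^2/L$ that the generator can predict. It cannot predict the edits, and (3) retains a factor $\ln r$, so codes remain useful against constant-rate attacks. In Theorem 4(b), an outer code that corrects the stated fraction of hard errors restores exact recovery. It needs no redundancy for sampling errors.

## 5 Related Work

**Multi-bit watermarking.** Hamming-cost OT sampling and the effective length come from UniCoMark. The closest design to ours is that of Gloaguen et al. (2026). They let every token vote on every bit and use a stateful encoder that favors poorly encoded bits, so both of those ideas are theirs. We add the capacity, its converse for all tally decoders, and a sampler and weights that provably attain it. Zamir (2024) uses feedback coding to hide payloads in LLM output. Our duel rule smooths the two-sample tournament of Dathathri et al. (2024).

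**Capacity and feedback.** Gilani et al. (2026) characterize capacity for i.i.d. hosts with unrestricted detectors, and Guo et al. (2026) study noncausal knowledge of the host. That feedback can simplify a receiver goes back to Schalkwijk and Kailath (1966). On the wideband Gaussian channel, feedback attains the Shannon energy even for one bit (Polyanskiy et al., 2011). Our sampler cannot transmit a chosen signal. It must select among a few random vectors with prescribed probabilities.

**Online balancing and transport.** The steering potential is a smoothed version of the drift of Föllmer (1985). The cleanup adapts the staged majority algorithm of Kim and Roche (1998). Related online vector balancing problems are studied by Bansal and Spencer (2020) and, through a mean-field control limit, by Fiedler et al. (2026). The converse uses Marton's (1986) coupling inequality. It also uses the principle that added noise converts transport bounds into entropy bounds (Polyanskiy and Wu, 2016).

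## 6 Conclusion

For the hosts considered here, dense vote tallies have capacity $w^2/2$ under unbiased causal sampling, and a sampler with memory attains it without a code. We have not evaluated the scheme at practical lengths, and the constant in Theorem 3(a) is large. The converse does not cover sparse routing, including UniCoMark's implemented setting of four votes per token. The capacity in that setting and the best constant for equal weights remain open.

## References

Anonymous. UniCoMark: Unbiased and robust multi-bit LLM watermarking via co-design of error-resilient recovery and sampling. arXiv:2612.48677, 2027.

N. Bansal and J. Spencer. On-line balancing of random inputs. *Random Structures & Algorithms*, 2020.

X. Cui, R. Chen, Y. Wu, and H. Huang. MC²Mark: Distortion-free multi-bit watermarking for long messages. arXiv:2602.14030, 2026.

S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.

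X. Feng, H. Zhang, Y. Zhang, L. Y. Zhang, and S. Pan. BiMark: Unbiased multilayer watermarking for large language models. *ICML*, 2025.

C. Fiedler, J. Jackson, D. Lacker, and J. Niles-Weed. The mean-field limit of online stochastic vector balancing. Preprint, 2026.

H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.

A. Gilani, S. Vithana, C. X. Long, O. Kosut, L. Sankar, and F. P. Calmon. ArcMark: Distortion-free multi-byte LLM watermark via optimal transport. arXiv:2602.07235, 2026.

T. Gloaguen, R. Staab, M. Vero, and M. Vechev. Every bit, everywhere, all at once: A binomial multibit LLM watermark. arXiv:2605.11653, 2026.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 2010.

S. Guo, T. Kann, T. Baluta, and M. R. Bloch. Covert multi-bit LLM watermarking: An information theory and coding approach. arXiv:2605.16709, 2026.

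J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *Journal of Computer and System Sciences*, 1998.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

G.-H. Park, J.-H. Lee, H.-Y. Kwak, and D.-Y. Yun. WeaveMark: Robust and scalable multi-bit LLM watermarking via coded payload spreading. arXiv:2609.02177, 2026.

Y. Polyanskiy, H. V. Poor, and S. Verdú. Minimum energy to send $k$ bits through the Gaussian channel with and without feedback. *IEEE Transactions on Information Theory*, 2011.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 2016.

W. Qu et al. Provably robust multi-bit watermarking for AI-generated text. *USENIX Security*, 2025.

J. P. M. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 1966.

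O. Zamir. Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360, 2024.

## A One Sampling Step

Throughout the appendices, $\mu_i$ is the conditional mean of the emitted vote vector given the message, the past and $P_i$. Votes are signed by the message except in Appendix D.

We use the mean central limit theorem (Goldstein, 2010). For independent centered variables $\xi_j$ of total variance one, the $W_1$ distance from $\sum_j\xi_j$ to a standard normal variable is at most $C_0\sum_j\mathbb E|\xi_j|^3$, where $C_0$ is absolute.

**Lemma 1 (Unbiased rules).** *Let $P$ have support of size at most $K$. Let $z$ be the vote vector emitted by an unbiased rule, with mean $\mu$, and let $e\in\mathbb R^N$.*

*(a) The density of $z$ relative to the uniform law is at most $K$. Hence $\mathbb E\langle e,z\rangle^2\le K\|e\|^2$ and $\|\mu\|^2\le K$.*

*(b) $\langle e,\mu\rangle\le w(P)\|e\|+C_0K\|e\|_\infty$.*

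*(c) For the transport rule, $\langle u,\mu\rangle\ge w(P)\|u\|-C_0K\|u\|_\infty$, and $\mu_j\ge0$ whenever $u_j>0$.*

*Proof.* The vector $z$ is one of at most $K$ uniform vectors, which gives the density bound. The second-moment bound follows, and taking $e=\mu$ gives $\|\mu\|^2\le K$.

The scores $Z_t=\langle e,z(t)\rangle$ are i.i.d. Couple them, independently for each $t$, to standard normal variables with

$$\mathbb E\big|Z_t-\|e\|G_t\big|\le C_0\frac{\sum_j|e_j|^3}{\|e\|^2}\le C_0\|e\|_\infty.$$

Any coupling of $T\sim P$ with one family extends to the other. Summing over the support gives

$$\big|\mathbb EZ_T-\|e\|\,\mathbb EG_T\big|\le C_0K\|e\|_\infty.$$

This proves (b) and the inequality in (c).

Finally, negate coordinate $j$ of the whole table before applying the transport rule. The resulting rule is unbiased and has value $\langle u,\mu\rangle-2u_j\mu_j$. Optimality forces $u_j\mu_j\ge0$. □

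**Lemma 2 (Duel rule).** *The duel rule is unbiased. It satisfies $\mathbb E z_jz_l=0$ for $j\ne l$ and, when $u\ne0$,*

$$\mu_j\ge\frac{g(P)\,u_j}{3\|u\|}.$$

*Moreover, $w(P)^2\le2Kg(P)$ if $P$ has support of size at most $K$.*

*Proof.* Given $T\ne T'$, symmetry shows that each token is chosen with probability $1/2$. This proves unbiasedness.

On the same event, the emitted vector has density $1+c\sin\langle\alpha,z\rangle$, where $c=\prod_l\cos\alpha_l$. The nonconstant part is odd, so it does not affect $\mathbb Ez_jz_l$. Also $\mathbb E_{\rm unif}[z_j\sin\langle\alpha,z\rangle]=c\tan\alpha_j$ and $c^2\ge1-\|\alpha\|^2=1/2$. When $T=T'$, the emitted vector is uniform. Therefore

$$\mu_j=g(P)c^2\tan\alpha_j\ge\frac{g(P)u_j}{2\sqrt2\,\|u\|}.$$

For the last claim, let $t_*$ be a most likely token. By Cauchy–Schwarz,

$$\mathbb EG_T=\mathbb E\big[(G_T-G_{t_*})\mathbf 1_{T\ne t_*}\big]\le\sqrt{2K(1-P(t_*))}\le\sqrt{2Kg(P)}.\qquad\square$$

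## B The Cleanup Phase

**Lemma 3 (Repairing every bit).** *For each $\beta\in(0,1]$ there is $\Gamma=\Gamma(\beta)$ with the following property. Let $g\in(0,1]$ and $n\ge\beta r/g^2$. Let $y\in\mathbb R^r$ and $\tau\in\mathbb R$ be known at the start of a run of $n$ positions. Consider the conditions:*

*(i) $\|(\tau+\Gamma\sqrt n-y)_+\|\le gn/12$;*

*(ii) every subinterval of at least $n/(64\ln r)$ positions has mean spread at least $g$.*

*There is a sampler using the duel rule for which the probability that both conditions hold but $y_j+\sum_{i\le n}z_{ij}\le\tau$ for some $j$ tends to zero as $r\to\infty$.*

*Proof.* Put $H=\lceil\log_2(16\ln r)\rceil$. Stage $s<H$ has $k_s=\lfloor n2^{-s}\rfloor$ positions, and stage $H$ has the remaining $k_H$. For large $r$,

$$k_s\ge n2^{-s-1}\ge\frac n{64\ln r}\quad(s\le H),\qquad k_H\le\frac n{4\ln r}.$$

Set $t_s=s+10+\ln(1/\beta)$ and $\Gamma=1+\sum_{s\ge1}t_s2^{-s/2}$. Define levels

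$$\tau_1=\tau+\Gamma\sqrt n,\qquad\tau_{s+1}=\tau_s-t_s\sqrt{k_s}.$$

Then $\tau_H\ge\tau+\sqrt n$. If $y^{(s)}$ is the tally at the start of stage $s$, use priorities $u^{(s)}=(\tau_s-y^{(s)})_+$ throughout that stage. Let $S^{(s)}=\sum_i(z_i-\mu_i)$, summed over the stage.

*Fluctuations.* Fix $s$, put $\theta=k_s^{-1/2}$, and define

$$W_j=\prod_i\big(1-\theta(z_{ij}-\mu_{ij})\big).$$

Each $W_j$ is positive, with $\mathbb EW_j=1$ and $\mathbb EW_j^2\le(1+\theta^2)^{k_s}\le e$. By Lemma 2, distinct coordinates of $z_i$ have conditional covariance $-\mu_{ij}\mu_{il}\le0$. Hence $\mathbb EW_jW_l\le1$ for $j\ne l$. Chebyshev's inequality gives $\sum_jW_j\le2r$ except with probability $2/r$.

Since $\ln(1+b)\ge b-b^2$ for $|b|\le1/2$, we have $W_j\ge\exp(-\theta S_j^{(s)}-4)$. Thus, except with probability $2H/r$,

$$\sum_j\exp\big(-S_j^{(s)}/\sqrt{k_s}\big)\le2e^4r\quad\text{for all }s<H. \tag{4}$$

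In the last stage, the Azuma–Hoeffding inequality gives $\Pr(S_j^{(H)}\le-\sqrt n)\le e^{-n/(2k_H)}\le r^{-2}$. So, except with probability $1/r$,

$$S_j^{(H)}>-\sqrt n\quad\text{for all }j. \tag{5}$$

*Induction.* Assume (i), (ii), (4) and (5). We show that $\|u^{(s)}\|\le gk_s/3$ for every $s$. For $s=1$, this follows from (i).

If it holds at stage $s$, then Lemma 2 and (ii) give $\sum_i\mu_{ij}\ge u_j^{(s)}$. Therefore

$$y_j^{(s+1)}\ge\tau_s+S_j^{(s)}. \tag{6}$$

For $s<H$, the inequality $b_+^2\le e^b$ and (4) yield

$$\|u^{(s+1)}\|^2\le k_s\sum_j\Big(-\frac{S_j^{(s)}}{\sqrt{k_s}}-t_s\Big)_+^2\le2e^{4-t_s}rk_s\le\frac{g^2k_{s+1}^2}{9}.$$

The last step uses $k_s\le n2^{-s}$, $k_{s+1}\ge n2^{-s-2}$ and $e^{t_s}\ge288e^42^s/\beta$. This completes the induction. At $s=H$, equations (5) and (6) put every tally above $\tau$. □

## C Recovery Theorem

### C.1 The reference chain

**Lemma 4.** *For any $\kappa',\eta,\delta>0$, there are $\psi$ and $D$ such that every $f_d$ is positive, bounded and continuous, and*

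$$\tfrac12\sum_dc_d\le J(\kappa')+\eta,\qquad\mathbb E(\kappa'-X_D)_+^2\le\delta.$$

*Proof.* For $\Lambda>0$, choose a smooth nonincreasing $\psi\ge0$ that vanishes on $[\kappa',\infty)$, satisfies $\psi(x)\ge\Lambda(\kappa'-x)-1$, and has bounded derivatives of orders one through four.

Differentiating under the expectation shows that the first four $x$-derivatives of $V$ are uniformly bounded, and that $V_x<0$ for $t<1$. This gives the stated properties of $f_d$. Since $e^{-V}$ solves the backward heat equation,

$$V_t+\tfrac12V_{xx}=\tfrac12V_x^2.$$

In particular, $V_{tx}$ and $V_{tt}$ are bounded. Taylor expansion along (2), whose drift is $-hV_x$, gives

$$\mathbb EV(dh,X_d)-\mathbb EV((d-1)h,X_{d-1})=-\tfrac12c_d+O_\psi(h^{3/2}).$$

We have $V(1,\cdot)=\psi$ and $V(0,0)\le-\ln\Pr(G\ge\kappa')=J(\kappa')$. Summing over $d$, for large $D$ we obtain

$$\mathbb E\psi(X_D)+\tfrac12\sum_dc_d\le J(\kappa')+\eta.$$

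This proves the first inequality. It also shows that $Y=(\kappa'-X_D)_+$ has mean at most $(J(\kappa')+\eta+1)/\Lambda$.

Since $X_D\ge\sqrt h\sum_dG_d$, the third moment of $Y$ is bounded in terms of $\kappa'$ alone. The inequality $\mathbb EY^2\le(\mathbb EY\,\mathbb EY^3)^{1/2}$ finishes the proof when $\Lambda$ is large. □

### C.2 One steering segment

**Lemma 5.** *Consider a steering segment with $n=\Theta(r)$ positions of weight $a=\sqrt{h/n}$. Suppose that $0<u_j=O(1)$ and $\|u\|=\Omega(\sqrt r)$. Let $x$ and $x'$ be the signed tallies before and after the segment, and let $\chi$ be bounded with three bounded derivatives. On the event that the budget is reached,*

$$\frac1r\sum_j\chi(x'_j)-\frac1r\sum_j\mathbb E_G\,\chi(x_j+u_j+\sqrt h\,G)\to0\quad\text{in probability}.$$

*Proof.* Put $\hat u=u/\|u\|$, and set $\omega_i=0$ at normally sampled positions. We first show that

$$|\langle e,\mu_i-\omega_i\hat u\rangle|=O(r^{1/4})\quad\text{whenever }\|e\|_\infty=O(1). \tag{7}$$

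At normally sampled positions the left side is zero. At other positions, write $w_i=w(P_i)$. Apply Lemma 1(b) to $u+\zeta e$ with $\zeta=\pm r^{-1/4}$, and subtract Lemma 1(c):

$$\zeta\langle e,\mu_i\rangle\le w_i\big(\|u+\zeta e\|-\|u\|\big)+O(1)\le w_i\zeta\langle e,\hat u\rangle+\frac{w_i\zeta^2\|e\|^2}{2\|u\|}+O(1).$$

The quadratic term is $O(1)$. Lemma 1 also gives $|\omega_i-w_i|=O(r^{-1/2})$. Using both signs of $\zeta$ proves (7).

Now define

$$y_i=x+u+a\sum_{l\le i}(z_l-\omega_l\hat u),\qquad\chi_i(b)=\mathbb E\,\chi(b+a\sqrt{n-i}\,G).$$

The budget is $\|u\|/a$, and it is overshot by at most $\sqrt K$. If it is reached, then $\|y_n-x'\|_\infty=O(1/r)$.

We have $\chi_{i-1}=\chi_i+a^2\chi_i''/2+O(a^3)$ and $(z_{ij}-\omega_i\hat u_j)^2=1+O(r^{-1/2})$. Taylor expansion therefore gives

$$\frac1r\sum_j\big[\chi_i(y_{ij})-\chi_{i-1}(y_{i-1,j})\big]=\frac ar\langle e_i,z_i-\omega_i\hat u\rangle+O(r^{-3/2}),$$

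where $e_{ij}=\chi_i'(y_{i-1,j})$ is bounded and known before step $i$.

By (7), the first term on the right has conditional mean $O(r^{-5/4})$. By Lemma 1(a), its conditional variance is $O(r^{-2})$. Summing over $n=O(r)$ steps leaves $O(r^{-1/4})$ plus a martingale of variance $O(1/r)$. □

### C.3 Proof of Theorem 1

By padding the message, assume that $r$ is the largest permitted value. Then $r=\Theta(L)$.

*Parameters.* Put $g=w^2/(3K)$. By Lemma 2 and Jensen's inequality, with probability tending to one every run of at least $\ell$ positions has mean spread at least $g$. Since $n_*\ge\varepsilon L/2$, we have $n_*\ge\beta r/g^2$ for

$$\beta=\min\{1,\ \varepsilon g^2J(\kappa)/w^2\}.$$

Take $\Gamma=\Gamma(\beta)$ from Lemma 3. Choose $\kappa'>\kappa$ with $J(\kappa')\le(1+\varepsilon/4)J(\kappa)$. Then choose $\sigma>0$ with

$$\kappa\sqrt{1+\sigma^2}+\Gamma\sigma\le\kappa'. \tag{8}$$

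Apply Lemma 4 with $\eta=\varepsilon J(\kappa)/4$ and $\delta=\beta\sigma^2/288$. Then $\sum_dc_d\le2(1+\varepsilon/2)J(\kappa)$, so for every $d$,

$$\liminf\frac{n_dw^2}{rc_d}\ge\frac{1-\varepsilon/2}{(1+\varepsilon/2)(1-\varepsilon)}>1. \tag{9}$$

*Steering.* We claim that after segment $d$, the empirical law of the signed tallies converges weakly, in probability, to the law of $X_d$. This is clear for $d=0$.

Assume the claim for $d-1$. Then $\|u\|^2/r\to hc_d>0$, so the budget is $(1+o(1))\sqrt{rc_dn_d}$. By Lemma 1(c) and the width assumption, using the transport rule throughout the segment supplies at least $(w-o(1))n_d$. By (9), the budget is reached with probability tending to one. Lemma 5 now proves the claim for $d$, because $b\mapsto\mathbb E\chi(b+f_d(b)+\sqrt h\,G)$ is bounded and continuous.

Let $x$ be the signed tally after segment $D$, and put $Y_j=(\kappa'-x_j)_+$. All conditional vote means are nonnegative by Lemma 1(c). Thus $x_j\ge\sum_ia_i(z_{ij}-\mu_{ij})$, and the Azuma–Hoeffding inequality gives $\mathbb EY_j^4=O(1)$.

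For every $R>0$, we have $Y_j^2\le\min(Y_j^2,R)+Y_j^4/R$. Weak convergence and Lemma 4 control the average of the first term, and Markov's inequality controls the second. Letting $R\to\infty$ after $r\to\infty$ gives

$$\Pr\big(\|(\kappa'-x)_+\|^2\le2\delta r\big)\to1. \tag{10}$$

*Cleanup.* Put $a_*=\sigma/\sqrt{n_*}$. Apply Lemma 3 with $y=x/a_*$ and $\tau=\kappa\sqrt{1+\sigma^2}/a_*$. By (8) and (10), with probability tending to one,

$$\|(\tau+\Gamma\sqrt{n_*}-y)_+\|\le\frac{\sqrt{2\delta rn_*}}{\sigma}\le\frac{gn_*}{12}.$$

This is condition (i). Condition (ii) also holds with probability tending to one, because $n_*/(64\ln r)\ge\ell$ for large $L$. Every final signed tally therefore exceeds $a_*\tau=\kappa\|a\|$. □

## D Converse Theorem

The proof approximates the tallies using auxiliary votes that have independent coordinates and small means. The last few positions then conceal the approximation error, even from a decoder that reads the tallies exactly.

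We use Marton's inequality. A law on $\{\pm1\}^N$ with relative entropy $\Delta$ from the uniform law can be coupled to it at expected Hamming distance at most $\sqrt{N\Delta/2}$.

**Lemma 6 (Information in one tally).** *Under the assumptions of Theorem 2, let $S$ be the vote sum over an interval of $n$ positions. Let $W$ be any random variable determined by the message and the history before the interval. Then*

$$I(W;S)\le nw^2/2+o(L).$$

*Proof.* Fix $\eta>0$. If $n\le2\eta L$, Lemma 1(a) gives $I(W;S)\le n\ln K\le2\eta L\ln K$. Otherwise, split the interval into a head of $n_1$ positions and a tail of $n_2=2\lfloor\eta L/2\rfloor$ positions. Write $S=S_1+S_2$ accordingly.

*Step 1: small and large means.* Write $\mu_i=\mu_i^{\rm s}+\mu_i^{\rm b}$, where $\mu_i^{\rm s}$ keeps the coordinates of magnitude at most $L^{-1/4}$. Since $\|\mu_i\|^2\le K$, we have $\|\mu_i^{\rm b}\|_1\le KL^{1/4}$. Applying Lemma 1(b) with $e=\mu_i^{\rm s}$ gives

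$$\|\mu_i^{\rm s}\|\le w(P_i)+O(L^{-1/8}).$$

Define the moving average

$$\nu_i=\frac1\ell\sum_{l=i-\ell}^{i-1}\mu_l^{\rm s},$$

with terms before the interval set to zero. Then $\|\nu_i\|_\infty\le L^{-1/4}$ and $\|\nu_i\|^2\le K$. The width assumption gives $\mathbb E\|\nu_i\|^2\le w^2+o(1)$, uniformly in $i$. All but the last $\ell$ terms cancel in $\sum_{i\le n_1}(\mu_i^{\rm s}-\nu_i)$, so this sum has norm at most $\ell\sqrt K$.

*Step 2: auxiliary votes.* For $i\le n_1$, construct $v_i'$ so that, conditionally on the past, it has independent $\pm1$ coordinates with mean vector $\nu_i$. Its conditional relative entropy from the uniform law is at most

$$\tfrac12\sum_j(\nu_{ij}^2+\nu_{ij}^4)\le\tfrac12(1+L^{-1/2})\|\nu_i\|^2.$$

That of $v_i$ is at most $\ln K$. By Marton's inequality, applied twice, we can couple the two vectors so that the conditional mean of $\|v_i-v_i'\|^2$ is $O(\sqrt N)$.

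We generate $v_i'$ from $v_i$ using extra randomness that the sampler never sees. Including earlier auxiliary votes in the past therefore does not change the conditional law of $v_i$. For $V'=(v_i')_{i\le n_1}$, the chain rule and convexity of relative entropy give

$$I(W;V')\le nw^2/2+o(L). \tag{11}$$

*Step 3: approximating the head.* Let $C$ be the vector $L^{-1/2}\sum_{i\le n_1}\mu_i^{\rm b}$, rounded coordinatewise toward zero. It is an integer vector with $\|C\|_1\le KL^{3/4}$. Hence

$$H(C)\le KL^{3/4}\ln(2N+1)=o(L). \tag{12}$$

The remainder $R=\sum_{i\le n_1}\mu_i^{\rm b}-\sqrt L\,C$ satisfies $\|R\|^2\le\|R\|_\infty\|R\|_1\le KL^{7/4}$.

Put $\hat S=\sum_iv_i'+\sqrt L\,C$ and $e=S_1-\hat S$. Then

$$e=\sum_{i\le n_1}\big[(v_i-v_i')-(\mu_i-\nu_i)\big]+\sum_{i\le n_1}(\mu_i^{\rm s}-\nu_i)+R.$$

The first sum is a martingale. Since $N=o(L^2)$,

$$\mathbb E\|e\|^2=O\big(L\sqrt N+\ell^2+L^{7/4}\big)=o(L^2). \tag{13}$$

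*Step 4: the tail.* Put $s=n_2+1$. A sum of $n_2$ uniform signs has mass function

$$p_0(t)\le\sqrt{\frac2{\pi n_2}}\;e^{-t^2/(2s)}. \tag{14}$$

To see this, start from the central binomial bound $p_0(0)\le\sqrt{2/(\pi n_2)}$. For $1\le l\le n_2/2$, the ratio $p_0(2l)/p_0(2l-2)$ equals $(1-b)/(1+b)\le e^{-2b}$, where $b=(2l-1)/s$. Multiplying these ratios gives (14).

Let $Q$ be the law on $(n+2\mathbb Z)^N$ proportional to $\exp(-\|t-\hat S\|^2/(2s))$. It depends only on $(V',C)$. By Poisson summation, its normalizing constant in each coordinate is $\sqrt{\pi s/2}\,(1+O(e^{-s}))$.

Let $\mathcal F$ be the full history through the head, including the message and the auxiliary votes. Given $\mathcal F$, Lemma 1(a) bounds the mass function of $S_2$ by $K^{n_2}\prod_jp_0(t_j)$. Since $S-\hat S=S_2+e$,

$$I(W;S\mid V',C)\le\mathbb E\ln\frac{\Pr(S\mid\mathcal F)}{Q(S)}\le n_2\ln K+O\Big(\frac N{n_2}\Big)+\frac{\mathbb E\big[2\langle e,S_2\rangle+\|e\|^2\big]}{2s}.$$

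The vector $e$ is $\mathcal F$-measurable, and $\|\mathbb E[S_2\mid\mathcal F]\|\le n_2\sqrt K$. By (13),

$$I(W;S\mid V',C)\le\eta L\ln K+o(L). \tag{15}$$

Finally, $I(W;S)\le I(W;V')+H(C)+I(W;S\mid V',C)$. Combine (11), (12) and (15), and let $\eta\to0$. □

**Proof of Theorem 2.** Let $S^{(1)},\dots,S^{(D)}$ be the detector's tallies, where $D$ is bounded. The chain rule and Lemma 6 give

$$I(M;S^{(1)},\dots,S^{(D)})\le\sum_dI\big(M,S^{(1)},\dots,S^{(d-1)};S^{(d)}\big)\le\frac{w^2L}2+o(L).$$

Fano's inequality bounds $\Pr(\hat M=M)\,r\ln2$ by this quantity plus $\ln2$. □

## E Plain Votes and Attacks

### E.1 Proof of Theorem 3

**(a)** Apply Lemma 3 with $n=L$, $y=0$, $\tau=0$, $\beta=1$ and spread $g/2$. Condition (i) reads $\Gamma\sqrt{Lr}\le gL/24$. Both this condition and the length requirement hold with $C=576\,\Gamma(1)^2$. Condition (ii) holds with probability tending to one, since $L/(64\ln r)\ge\ell$ for large $L$.

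**(b)** Normalize $\|a\|=1$ and fix $m$. Correct decoding requires $x_j=\sum_ia_iz_{ij}\ge0$ for all $j$. Under uniform votes, this event has probability at most $(3/4)^r$. If $L\le\sqrt r$, Lemma 1(a) therefore bounds the accuracy by $K^L(3/4)^r\to0$. Assume from now on that $L>\sqrt r$.

The vectors $z_i$ are independent. By Lemma 1(a),

$$\|\mathbb Ex\|^2\le KL,\qquad\sum_j(1-\operatorname{Var}x_j)=\sum_ia_i^2\|\mathbb Ez_i\|^2\le K.$$

Hence at least $r/2-2K$ coordinates have mean at most $\sqrt{2KL/r}=o(\sqrt{\ln r})$ and variance at least $1/2$. For each such coordinate, the Berry–Esseen theorem gives

$$\Pr(x_j\le-1)\ge\Phi\big(-\sqrt2\,(1+\sqrt{2KL/r})\big)-O(L^{-1/2})=r^{-o(1)}.$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and zero on $[0,\infty)$. Then $F=\sum_j\chi(x_j)$ has mean at least $r^{1-o(1)}$.

Replace $z_i$ by an independent copy $z_i'$, and expand around $x-a_iz_i$. The quadratic terms cancel because every vote has square one. The change in $F$ is

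$$a_i\langle\chi'(x-a_iz_i),z_i'-z_i\rangle+O(r|a_i|^3).$$

The Efron–Stein inequality and Lemma 1(a) give $\operatorname{Var}F=O(r+r^2/L^2)=O(r)$. By Chebyshev's inequality, $\Pr(F=0)\to0$. Correct decoding implies $F=0$. □

### E.2 Proof of Theorem 4

**(a)** Pad the message to the largest $r$ allowed by (3), so that $L=\Theta(r\ln r)$. Fix a small $\eta>0$, and reserve the last $n=\lceil\eta L\rceil$ positions for cleanup.

On the other positions, use the transport rule with equal priorities. By symmetry, $\mu_{ij}=\omega_i/\sqrt r$ for all $j$. With probability tending to one, the unweighted signed tallies then satisfy

$$y_j\ge(1-\eta-o(1))\frac{wL}{\sqrt r}+S_j,$$

where $S=\sum_i(z_i-\mu_i)$ has $\mathbb E\|S\|^2\le rL=o(L^2)$.

Set $\tau=(1-2\eta)wL/\sqrt r$. Since $\sqrt L=o(L/\sqrt r)$, the norm in condition (i) of Lemma 3 is at most $\|S\|$, which is $o(L)$ in probability. Apply that lemma with $\beta=1$ and $g=w^2/(3K)$. With probability tending to one, all final signed tallies exceed $\tau$.

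Condition on such a text and its votes. After the attack, each signed tally has mean at least $\rho\tau$. Its deviation from the mean is a sum of independent centered terms bounded by one, with total variance

$$\Sigma^2=\rho(1-\rho)L+B=A+B-A^2/L.$$

Since $\tau=o(L)$ and $\Sigma^2=\Theta(L)$, Bernstein's inequality and (3) bound the error probability of each bit by

$$\exp\Big(-\frac{\rho^2\tau^2}{2\Sigma^2+2\rho\tau/3}\Big)\le r^{-(1-2\eta)^2(1+\varepsilon/2)+o(1)}.$$

For small $\eta$, a union bound over the $r$ bits finishes the proof.

**(b)** On edited text, the detector weights each scored $q$-gram by its rank in the list of scored positions. Ranks beyond $L$ get weight zero.

One token edit removes at most $q$ windows from the sequence of $q$-grams and inserts at most $q$. Each such change causes at most one deletion and one insertion in the scored list. Each of those changes the weights of at most $D+2$ entries: the affected entry and one at the end of each segment.

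The edits therefore change the weights of at most $k=\lfloor4(D+2)\gamma L\rfloor$ of the $U=|\mathcal V|^q$ possible $q$-grams. Each weight changes by at most $a_{\max}=\max_ia_i=O(L^{-1/2})$. The claim is immediate if $k=0$, and we may replace $k$ by $\min(k,U)$.

Fix $k$ distinct $q$-grams and a sign for each, and let $Z$ be the signed sum of their vote vectors. The coordinates of $Z$ are independent, and $\mathbb E\exp(Z_j^2/(4k))\le\sqrt2$. Thus

$$\Pr\big(\|Z\|^2>4k(r+k\ln2U)\big)\le(\sqrt2/e)^r(2U)^{-k}.$$

There are at most $(2U)^k$ signed sets. A union bound and convexity of the norm show that, with probability tending to one, every allowed change $\Delta\lambda$ satisfies

$$\|\Delta\lambda\|^2\le4a_{\max}^2\,k\,(r+k\ln2U).$$

On the event of Theorem 1, corrupting a bit requires $|\Delta\lambda_j|\ge\kappa$. The number of corrupted bits is therefore at most $\|\Delta\lambda\|^2/\kappa^2$. Dividing by $r=\Theta(L)$ gives the stated bound. □
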